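# The Breakdown Point of Quantile Forward Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quantile regression at level $\tau$ withstands any fraction of outlying responses below $\min(\tau,1-\tau)$. We show that quantile forward regression does not inherit this property, and we determine how much it retains. With independent Gaussian covariates, $s$ of them relevant, median forward regression has breakdown point $1/(1+\sqrt s)$. At a general quantile level, one explicit function $\Lambda$ of the contamination rate governs the procedure. Exact selection survives until $\Lambda^2$ reaches the smallest Koenker–Machado partial $R^1$ on the clean selection path. Sure screening survives until $\Lambda^2$ reaches the smallest partial $R^2$. The maximum bias of the threshold algorithm is that of the oracle estimator with $\Lambda$ replaced by $\sqrt s\,\Lambda$. Our guarantees are non-asymptotic and need only $O(s)$ steps. Smoothing the selection criterion at the current residual scale restores the oracle breakdown point.

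**Keywords:** Breakdown point; Forward regression; Maximum bias; Quantile regression

**JEL classification:** C13, C21, C52

## 1 Introduction

Resistance to outlying responses has been a main reason to use quantile regression since Koenker and Bassett (1978). When covariates outnumber observations, the method must be combined with variable selection. Chen (2022) studies forward selection for this purpose, adding at each step the covariate that lowers the check loss most. That paper bounds the submodularity ratio of the goodness of fit $R^1_\tau$ of Koenker and Machado (1999), and derives guarantees for a $K$-step and a $t$-threshold algorithm. It assumes a conditional density bounded above and below, which contaminated data need not have.

We ask what fraction of bad responses these algorithms can tolerate. Every model they fit is a quantile regression, so one might expect the answer $\min(\tau,1-\tau)$. That is correct for the oracle estimator and for best subset selection, but not for forward selection.

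The reason is the kink of the check loss. If a fraction $\eta$ of the responses lies on the current fitted hyperplane, moving the fit in any direction has a first-order cost proportional to $\eta$. Moving straight toward the true coefficients gains at a rate of order one. Moving along a single coordinate may gain at a rate of only $s^{-1/2}$. For example, replacing more than a fraction $1/(1+\sqrt s)$ of the responses by their marginal median can leave every single covariate useless, however strong the signal.

We prove that no contamination does worse, at any quantile level. Let $\Lambda=\Lambda_\tau(\eta)$ be the index of definition 2.1, which equals $\eta/(1-\eta)$ at the median. For independent Gaussian covariates we obtain the following.

1. **Two sharp thresholds.** The first $s$ steps select the true model under every contamination if $\Lambda^2$ is below the smallest partial $R^1$ on the clean path. A longer run contains the true model if $\Lambda^2$ is below the smallest partial $R^2$. Each statement fails above its threshold, for every coefficient vector (theorem 4.1).
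2. **Maximum bias and breakdown.** With noise level $\sigma$, the threshold algorithm has maximum bias $\sigma\sqrt{s\Lambda^2/(1-s\Lambda^2)}$, against $\sigma\sqrt{\Lambda^2/(1-\Lambda^2)}$ for the oracle (theorem 4.2). Breakdown occurs at $\Lambda=s^{-1/2}$ (corollary 4.1).
3. **A remedy.** A smoothed forward algorithm removes the factor $\sqrt s$ and still uses $O(s)$ single additions (theorem 5.1).

Section 2 sets up the model. Section 3 gives finite-sample results, including results for correlated covariates. Section 4 derives the sharp thresholds, section 5 treats the smoothed algorithm, and section 6 concludes. Proofs are in the appendix.

### Relevant literature

Besides Chen (2022), Honda and Lin (2023) analyze forward selection for quantile regression without contamination. For least squares, Das and Kempe (2018) relate greedy gains to sparse eigenvalues, and Zhang (2011) and Kozbur (2020) obtain $O(s)$ step bounds. Our step count uses a dyadic grouping in the spirit of Zhang's. That greedy and coordinatewise methods can fail on nonsmooth objectives is classical (Donahue et al., 1997; Tseng, 2001). Our contribution is the exact amount of contamination needed for failure, with matching guarantees below it.

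The robustness of quantile regression on a fixed model is studied by He et al. (1990) and Adrover et al. (2004). We derive the oracle bias only as a benchmark. Diakonikolas et al. (2026) study essentially our contamination model without sparsity, and bound the bias of median regression by $O(\sigma\eta)$.

Several sparse estimators are known to tolerate a constant fraction of bad responses. These include $\ell_1$-constrained median regression (Karmalkar and Price, 2019), penalized Huber regression (Dalalyan and Thompson, 2019), and hard thresholding pursuit (Xu et al., 2026). Khan et al. (2007) build forward selection from robust correlations, and Werner (2021) defines breakdown points for variable selection.

The closest quantitative result we know is that of Chen et al. (2013). They show that a one-shot selector based on trimmed inner products tolerates a fraction of order $1/(\sqrt s\log p)$, even with corrupted covariates. That is a sufficient condition for a different procedure. We know of no earlier breakdown point or bias curve for quantile forward regression.

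### Notations

The check loss is $\rho_\tau(v)=v(\tau-1\{v<0\})$, and $\bar\tau=\min(\tau,1-\tau)$. The variable $Z$ is standard normal with distribution function $\Phi$. We put $g(u)=\Phi'(\Phi^{-1}(u))$ with $g(0)=g(1)=0$. This function is concave and symmetric about $1/2$.

We write $|\cdot|_1,|\cdot|_2$ for the usual norms and $\|v\|=(v^T\Sigma v)^{1/2}$, where $\Sigma$ is the covariance matrix of the covariates. The coordinate vectors are $e_j$, and $\beta_T$ is $\beta$ with its entries outside $T$ set to zero. We read $0/0$ as $0$.

## 2 Model framework and quantile forward regression

### 2.1 Linear model with contaminated responses

**Assumption 1.** *The clean responses are $y_i^\circ=\alpha+x_i^T\beta+\sigma\xi_i$ for $i\le n$, where $x_i\sim N(0,\Sigma)$ in $\mathbb R^p$ and $\xi_i\sim N(0,1)$ are all independent, and $\sigma\ge0$. The support $S^*$ of $\beta$ has at most $s$ elements. The matrix $\Sigma$ has unit diagonal and eigenvalues in $[\phi_-,\phi_+]$, with $\phi_->0$.*

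**Assumption 2.** *A fixed set $O$, unknown to the statistician, has $\eta n$ elements, where $\eta\le\eta_0<\bar\tau$. We observe $y_i=y_i^\circ$ for $i\notin O$. The values $(y_i)_{i\in O}$, called the contamination, are arbitrary and may depend on all the data and parameters.*

Positive constants $c,C,C_1,\kappa_0,\varepsilon_0,\nu_0$ depend only on $\tau,\eta_0,\phi_-,\phi_+$. The constants $c$ and $C$ may change from line to line.

### 2.2 Quantile forward regression algorithms

Every model includes an intercept. Define
$$L(a,b)=\frac1n\sum_{i=1}^n\rho_\tau(y_i-a-x_i^Tb),\qquad \ell(b)=\min_aL(a,b),\qquad \ell_S=\min_{\operatorname{supp}b\subseteq S}\ell(b),$$
and let $\hat b_S$ attain $\ell_S$. Ties are broken arbitrarily throughout. The algorithms are those of Chen (2022), applied to the empirical loss.

**Algorithm 1 ($K$-step).** Start from $S_0=\emptyset$. Obtain $S_{k+1}$ by adding to $S_k$ an index $j\notin S_k$ that minimizes $\ell_{S_k\cup\{j\}}$. Return $\hat b_{S_K}$.

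**Algorithm 2 ($t$-threshold).** Follow the same path, and return $\hat b_{S_k}$ at the first $k$ for which no addition lowers the loss by more than $t$.

### 2.3 Related definitions

**Definition 2.1.** The *contamination index* is
$$\Lambda=\Lambda_\tau(\eta)=\max\left\{\frac{\eta\,g(q)}{(1-\eta)\,g(u)}\;:\;u,q\in[0,1],\ (1-\eta)u+\eta q=\tau\right\}.$$

Here $u$ and $q$ stand for the proportions of clean and contaminated observations below the fit. The ratio compares the pull that the two groups can exert on the slopes.

**Lemma 2.1.** *The function $\Lambda_\tau$ is a continuous increasing bijection from $[0,\bar\tau)$ to $[0,1)$, and $\Lambda_\tau(\eta)/\eta$ is nondecreasing. Moreover $\Lambda_{1/2}(\eta)=\eta/(1-\eta)$, and $\Lambda_\tau(\eta)\sim\eta\,e^{\Phi^{-1}(\tau)^2/2}$ as $\eta\to0$.*

The clean residual at slope $b$ has standard deviation
$$R(b)=(\|b-\beta\|^2+\sigma^2)^{1/2}.$$
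Let $b_S$ minimize $R$ among vectors supported on $S$. Put $R_S=R(b_S)$ and $\Delta_S=\|b_S-\beta\|$. For every $b$ supported on $S$ we have $R(b)^2=R_S^2+\|b-b_S\|^2$.

**Definition 2.2.** Let $m_S^2=\max_j(R_S^2-R_{S\cup\{j\}}^2)$ and $\varrho(S)=m_S/R_S$. Thus $\varrho(S)$ is the largest absolute partial correlation, given $x_S$, between the clean response and a covariate.

When $\Sigma=I$ and $|S^*|=s$, we label the covariates so that $|\beta_1|\ge\dots\ge|\beta_s|>0$, and put
$$\varrho_*^2=\min_{k\le s}\frac{\beta_k^2}{\sigma^2+\sum_{j\ge k}\beta_j^2},\qquad r_*=1-\sqrt{1-\varrho_*^2}.$$
The clean population check loss of model $S$ is $g(\tau)R_S$. Hence $\varrho_*^2$ is the smallest partial $R^2$ on the clean population path, and $r_*$ is the smallest Koenker–Machado partial $R^1_\tau$. Considering the first omitted index shows that
$$\varrho(S)\ge\varrho_*\quad\text{whenever }S\not\supseteq S^*.\tag{1}$$

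## 3 Non-asymptotic properties under contamination

Fix $K\ge s$ with $M=2K+s+1\le p$. Call a set $U$ *admissible* if $|U\cup S^*|\le M$. For a large absolute constant $C_0$, put
$$\varepsilon=C_0\sqrt{M\log(pn)/n},\qquad \Lambda_\pm=\Lambda\pm C_1\varepsilon .$$

**Assumption 3.** *We have $\varepsilon\le\varepsilon_0$ for a small constant $\varepsilon_0$. In particular $\Lambda_+\le\bar\Lambda:=(1+\Lambda_\tau(\eta_0))/2<1$.*

Under assumptions 1–3, all results of sections 3 and 5 hold on one event of probability at least $1-1/n$. This event does not depend on $\alpha,\beta,\sigma$ or the contamination.

### 3.1 A sharp comparison inequality

The first lemma reduces the problem to Euclidean geometry. Any contamination acts at worst like a penalty of $\Lambda$ per unit distance moved, and outliers on a hyperplane impose exactly that penalty.

**Lemma 3.1.** *Let $b,b',\theta$ be supported on a common admissible set.*

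*(i) For every contamination there is $\kappa\in[\kappa_0,1]$, which may depend on $b$ and $b'$, such that*
$$\ell(b')-\ell(b)\le\kappa\{R(b')-R(b)+\Lambda_+\|b'-b\|\}.$$

*(ii) Suppose $\Lambda_->0$, and let $(u,q)$ attain $\Lambda$. Define the* contamination at $\theta$ *by $y_i=\alpha+R(\theta)\Phi^{-1}(u)+x_i^T\theta$ for $i\in O$. Under it, with $\kappa=(1-\eta)g(u)\ge\kappa_0$,*
$$\ell(b)-\ell(\theta)\ge\kappa\{R(b)-R(\theta)+\Lambda_-\|b-\theta\|\}.$$

**Lemma 3.2.** *Let $S$ and $U$ be admissible, and let $b,\theta$ be supported on $U$.*

*(i) For every contamination,*
$$\ell(b)-\ell_U\ge\frac{\kappa_0}{2R(b)}\big(\|b-b_U\|-\Lambda_+R(b)\big)_+^2 .$$
*In particular, $\|\hat b_U-b_U\|\le\Lambda_+R(\hat b_U)$ and $R(\hat b_U)^2\le R_U^2/(1-\Lambda_+^2)$.*

*(ii) For every contamination, $\ell_S-\ell_U\le\Delta_S^2/R_S+\Lambda_+\Delta_S+\Lambda_+^2\sigma$. This is at most $3R_S$, and at most $3\Delta_S^2/R_S$ if $\Delta_S\ge\Lambda_+R_S$.*

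*(iii) Suppose $R(\theta)>0$ and $\mu=\Lambda_--\|\theta-b_U\|/R(\theta)>0$. Under the contamination at $\theta$, $\ell(b)-\ell(\theta)\ge\kappa_0\mu\|b-\theta\|$.*

**Remark 3.1.** A minimizer $\hat b$ of $\ell$ over $s$-sparse vectors satisfies $\ell(\hat b)\le\ell(\beta)$. Lemma 3.1(i) then gives $R(\hat b)\le\sigma+\Lambda_+\|\hat b-\beta\|$, so $\|\hat b-\beta\|\le2\Lambda_+\sigma/(1-\Lambda_+^2)$. Best subset selection is therefore stable for every $\eta<\bar\tau$, whatever $s$ is.

### 3.2 Guarantees and traps

The next two theorems show that forward regression makes progress while some partial correlation exceeds $\Lambda$, and can be trapped as soon as none does.

**Theorem 3.1.** *Let $\delta\in(0,1]$, $\lambda=(1+\delta)\Lambda_+$ and $K\ge Cs/\delta^2$. Under every contamination, algorithm 1 reaches a set $S_k$ with $k<K$ and $\varrho(S_k)\le\lambda$. If $s\lambda^2<\phi_-$, then*
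$$\|\hat b_{S_K}-\beta\|^2\le\sigma^2\left[\frac1{(1-s\lambda^2/\phi_-)(1-\Lambda_+^2)}-1\right].$$
*In particular, recovery is then exact when $\sigma=0$.*

The number of steps does not depend on the sizes of the coefficients or of the outliers.

A *decoy* is a covariate outside $S^*$ that is independent of all other covariates.

**Theorem 3.2.** *Let $|S|\le K$, $R_S>0$ and $\varrho(S)<\Lambda_-$.*

*(i) Under the contamination at $b_S$, we have $\hat b_S=b_S$ and $\ell_{S\cup\{j\}}=\ell_S$ for every $j$.*

*(ii) Suppose there are $K$ decoys outside $S$. Then there is a contamination under which forward selection, once at $S$, adds only decoys in its next $K$ steps, with no ties.*

**Remark 3.2.** For $S=\emptyset$, the contamination in (i) is a single repeated value that does not depend on the data. At $\tau=1/2$ this value is the marginal median $\alpha$. Every one-variable gain is then zero, although $S^*$ gives a positive gain whenever $\Delta_\emptyset>\Lambda_+R_\emptyset$, by lemma 3.2(i). The submodularity ratio therefore vanishes. The density assumption in Chen (2022) excludes such atoms.

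**Remark 3.3.** The constant $\phi_-$ in theorem 3.1 cannot be improved. For $s\ge2$, give the relevant covariates the common correlation $-(1-\phi_-)/(s-1)$ and equal coefficients, and let all other covariates be decoys. The eigenvalues lie in $[\phi_-,2]$, and $\varrho(\emptyset)^2\le\phi_-/s$ however large $\beta$ is. So the error is unbounded once $\Lambda_->\sqrt{\phi_-/s}$.

Avoiding every false selection takes a stronger condition, in which $R^1$ replaces $R^2$.

**Theorem 3.3.** *Let $\Sigma=I$ and $|S^*|=s$. If $\Lambda_+^2<r_*$, then $S_s=S^*$ under every contamination.*

## 4 Asymptotic analysis: sharp thresholds

In this section $\Sigma=I$. In theorems 4.1 and 4.2 we fix $s$, $\sigma$ and $\eta\in(0,\bar\tau)$, take $|O|=\lfloor\eta n\rfloor$, and let $n,p\to\infty$ with $\log p/n\to0$. Then $\Lambda_\pm\to\Lambda=\Lambda_\tau(\eta)$ for each fixed $K$. Every conclusion holds with probability tending to one.

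### 4.1 Selection and screening

**Theorem 4.1.** *Fix any $\beta$ with $s$ nonzero entries.*

*(i) If $\Lambda^2<r_*$, then $S_s=S^*$ under every contamination. If $\Lambda^2>r_*$, then $S_s\ne S^*$ under some contamination.*

*(ii) If $\Lambda^2<\varrho_*^2$, there is a fixed $K$ such that $S_K\supseteq S^*$ under every contamination. If $\Lambda^2>\varrho_*^2$, then for every fixed $K$ some contamination gives $S_K\not\supseteq S^*$.*

Since $\varrho_*^2=r_*(2-r_*)$, the thresholds differ unless $s=1$ and $\sigma=0$. Between them, outliers can force false selections but cannot keep a relevant covariate out. Table 1 evaluates the formulas.

Table 1: Critical contamination rates for $\tau=1/2$, equal coefficients and $\sigma=0$

| $s$ | 4 | 9 | 25 | 100 |
|---|---|---|---|---|
| Forward regression, exact selection | 0.268 | 0.193 | 0.124 | 0.066 |
| Forward regression, sure screening | 0.333 | 0.250 | 0.167 | 0.091 |
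| Oracle, exact recovery | 0.500 | 0.500 | 0.500 | 0.500 |

### 4.2 Maximum bias and breakdown point

For an estimator $\hat b$, let $B(\hat b)$ be the supremum of $\|\hat b-\beta\|$ over all $s$-sparse $\beta$ and all contaminations. We say that $\hat b$ breaks down if $B(\hat b)=\infty$. The supremum over $\beta$ matters because forward regression is not regression equivariant. It fails by missing an arbitrarily large signal.

**Theorem 4.2.** *Let $\sigma>0$, and let $\hat b^{\,t}$ be the output of algorithm 2.*

*(i) If $s\Lambda^2<1$, then for every $\zeta>0$ and every sufficiently small fixed $t>0$,*
$$\left|B(\hat b^{\,t})-\sigma\sqrt{\frac{s\Lambda^2}{1-s\Lambda^2}}\right|\le\zeta .$$

*(ii) If $s\Lambda^2>1$, then $B(\hat b^{\,t})=\infty$ for every $t\ge0$.*

*(iii) For the oracle estimator, $B(\hat b_{S^*})\to\sigma\sqrt{\Lambda^2/(1-\Lambda^2)}$ in probability.*

Even for small $\eta$, then, forward selection multiplies the worst-case bias by $\sqrt s$. Algorithm 1 has the same breakdown point as algorithm 2, and here $s$ may grow.

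**Corollary 4.1.** *Let $s\ge2$, $\sigma\ge0$ and $\eta_s=\Lambda_\tau^{-1}(s^{-1/2})$. Fix $\delta\in(0,1)$. Allow $s$, $K$ and $\eta\le\eta_0$ to vary with $n$, subject to $Cs/\delta^2\le K\le(p-s-1)/2$ and $sK\log(pn)/n\to0$.*

*If $\eta\le(1-\delta)\eta_s$, then $B(\hat b_{S_K})\le C\sigma/\delta$. If $\eta\ge(1+\delta)\eta_s$, then $B(\hat b_{S_K})=\infty$. The breakdown point satisfies*
$$\eta_s=\frac1{1+\sqrt s}\quad\text{at }\tau=\tfrac12,\qquad\qquad \eta_s\sim\frac{e^{-\Phi^{-1}(\tau)^2/2}}{\sqrt s}\quad\text{as }s\to\infty .$$

*Proof.* Here $\varepsilon=o(s^{-1/2})$. In the first case lemma 2.1 gives $\sqrt s(1+\delta)\Lambda_+\le1-\delta^2+o(1)$, and theorem 3.1 applies. In the second case $\Lambda_->s^{-1/2}$ eventually. Any $\beta$ with $s$ equal entries has $\varrho(\emptyset)\le s^{-1/2}$, so theorem 3.2(ii) forces an error of at least $\|\beta\|$. The formulas follow from lemma 2.1. □

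## 5 Smoothed quantile forward regression

Robustness can be restored without giving up single forward steps. Let
$$L^h(a,b)=\mathbb E_ZL(a-hZ,b)$$
be the convolution-smoothed loss of Fernandes et al. (2021). Aravkin et al. (2014) earlier proposed greedy selection with a smoothed check loss. What matters here is that the bandwidth follows the residual scale along the path.

**Algorithm 3.** Fix $\nu>0$, and start from $S_0=\emptyset$ and $h_{-1}=\infty$. For $k=0,\dots,K-1$:

1. Fit ordinary quantile regression on $S_k$. Let $\hat\sigma_k$ be the $\lceil n/2\rceil$-th smallest absolute residual. Stop if $\hat\sigma_k=0$.
2. Set $h_k=\nu\hat\sigma_k$ if this is at most $h_{k-1}/2$. Otherwise set $h_k=h_{k-1}$.
3. Add the covariate that gives the smallest minimum of $L^{h_k}$.

Return the ordinary quantile regression slope $\hat b$ on the final set.

**Theorem 5.1.** *If $\nu\le\nu_0$ and $K\ge Cs/\nu$, then under every contamination algorithm 3 satisfies*
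$$\|\hat b-\beta\|\le C\sigma\left(\eta+\sqrt{K\log(pn)/n}\right).$$

The bound $\eta_0$ in assumption 2 can be any number below $\bar\tau$. So, with $\nu$ small enough, algorithm 3 tolerates every contamination rate that the oracle does, using $O(s)$ steps and $n\gtrsim s\log(pn)$ observations.

## 6 Conclusion

Forward selection changes the robustness of quantile regression by an exactly computable amount. It replaces $\Lambda$ by $\sqrt s\,\Lambda$ in the maximum bias, and at the median it lowers the breakdown point from $1/2$ to $1/(1+\sqrt s)$. Smoothing at the residual scale removes the dependence on $s$.

The exact constants rely on Gaussian covariates and noise, and on a sample size of larger order than $s^2\log(pn)$. Our guarantees also assume that the contaminated positions are not chosen after seeing the data, although the negative results apply to that stronger model too. We leave open the sharp constants for smaller samples and for adversarial positions.

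## References

Adrover, J., R. A. Maronna, and V. J. Yohai (2004): "Robust regression quantiles," *Journal of Statistical Planning and Inference*, 122, 187–202.

Aravkin, A. Y., A. Kambadur, A. C. Lozano, and R. Luss (2014): "Sparse quantile Huber regression for efficient and robust estimation," arXiv:1402.4624.

Chen, H. (2022): "On the analysis of quantile forward regression," working paper, University of Illinois Urbana-Champaign.

Chen, Y., C. Caramanis, and S. Mannor (2013): "Robust high dimensional sparse regression and matching pursuit," arXiv:1301.2725.

Dalalyan, A. S. and P. Thompson (2019): "Outlier-robust estimation of a sparse linear model using $\ell_1$-penalized Huber's M-estimator," arXiv:1904.06288.

Das, A. and D. Kempe (2018): "Approximate submodularity and its applications," *Journal of Machine Learning Research*, 19, 74–107.

Diakonikolas, I., C. Gao, D. M. Kane, A. Pensia, and D. Xie (2026): "Robust regression with adaptive contamination in response: Optimal rates and computational barriers," arXiv:2604.04228.

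Donahue, M. J., C. Darken, L. Gurvits, and E. Sontag (1997): "Rates of convex approximation in non-Hilbert spaces," *Constructive Approximation*, 13, 187–220.

Fernandes, M., E. Guerre, and E. Horta (2021): "Smoothing quantile regressions," *Journal of Business & Economic Statistics*, 39, 338–357.

He, X., J. Jurečková, R. Koenker, and S. Portnoy (1990): "Tail behavior of regression estimators and their breakdown points," *Econometrica*, 58, 1195–1214.

Honda, T. and C.-T. Lin (2023): "Forward variable selection for ultra-high dimensional quantile regression models," *Annals of the Institute of Statistical Mathematics*, 75, 393–424.

Karmalkar, S. and E. Price (2019): "Compressed sensing with adversarial sparse noise via L1 regression," *Symposium on Simplicity in Algorithms*; arXiv:1809.08055.

Khan, J. A., S. Van Aelst, and R. H. Zamar (2007): "Building a robust linear model with forward selection and stepwise procedures," *Computational Statistics & Data Analysis*, 52, 239–248.

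Koenker, R. and G. Bassett (1978): "Regression quantiles," *Econometrica*, 46, 33–50.

Koenker, R. and J. A. F. Machado (1999): "Goodness of fit and related inference processes for quantile regression," *Journal of the American Statistical Association*, 94, 1296–1310.

Kozbur, D. (2020): "Analysis of testing-based forward model selection," *Econometrica*, 88, 2147–2173.

Sion, M. (1958): "On general minimax theorems," *Pacific Journal of Mathematics*, 8, 171–176.

Tseng, P. (2001): "Convergence of a block coordinate descent method for nondifferentiable minimization," *Journal of Optimization Theory and Applications*, 109, 475–494.

van der Vaart, A. W. and J. A. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer.

Werner, T. (2021): "Trimming stability selection increases variable selection robustness," arXiv:2111.11818.

Xu, J., P. Li, and B. Zheng (2026): "Robust sparse signal recovery with outliers: A hard thresholding pursuit approach based on LAD," arXiv:2601.06558.

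Zhang, T. (2011): "Sparse recovery with orthogonal matching pursuit under RIP," *IEEE Transactions on Information Theory*, 57, 6215–6221.

## A Proofs

We use two elementary facts. First, $\rho_\tau(v)=\max_{\chi\in[0,1]}(\tau-\chi)v$. Optimizing over $[0,1]$-valued functions $\chi(Z)$ with mean $u$ gives, for $d\ge0$,
$$H(\gamma,d):=\mathbb E\rho_\tau(\gamma+dZ)=\max_{u\in[0,1]}\{(\tau-u)\gamma+g(u)d\}.\tag{2}$$
The maximum is attained at $u$ when $\gamma=-d\,\Phi^{-1}(u)$, and $H$ is strictly increasing in $d$.

Second, for $X\ge Y\ge0$ and $0\le\lambda<1$,
$$X-\lambda Y\ge\sqrt{(1-\lambda^2)(X^2-Y^2)},\tag{3}$$
because the squares of the two sides differ by $(Y-\lambda X)^2$.

### A.1 Proof of lemma 2.1

The constraint confines $u$ to $[(\tau-\eta)/(1-\eta),\tau/(1-\eta)]\subset(0,1)$, while $q$ ranges over $[0,1]$. This gives continuity, and $\Lambda/\eta\to g(1/2)/g(\tau)$ as $\eta\to0$. At $\tau=1/2$, the point $u$ is at least as close to $1/2$ as $q$ is. So $g(q)\le g(u)$, with equality at $q=1/2$.

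Let $P(a,b)=(a+b)g(a/(a+b))$ for $a,b\ge0$. This function is symmetric, nonnegative, homogeneous and concave, hence superadditive and nondecreasing. We have
$$\Lambda_\tau(\eta)=\max_{a+b=\eta}\frac{P(a,b)}{P(\tau-a,1-\tau-b)}.$$
Scaling $(a,b)$ up shows that $\Lambda_\tau(\eta)/\eta$ is nondecreasing. The denominator is at least $P(b,a)+P(\tau-\eta,1-\tau-\eta)$, so $\Lambda<1$.

Finally, assume by symmetry that $\tau\le1/2$. Fix $b\in(0,\tau)$ and let $\eta\uparrow\tau$. The ratio tends to $\tau g(b/\tau)/\{(1-\tau)g(b/(1-\tau))\}$. This tends to $1$ as $b\to0$, since $g(v)\sim v\sqrt{2\log(1/v)}$. □

### A.2 The good event

Put $w_i=(1,x_i,\xi_i)$. For $z=(\gamma,v,\sigma)$ let $\|z\|^2=\gamma^2+\|v\|^2+\sigma^2$. For $J\in\{O,O^c\}$ define
$$G_J(z)=\frac1n\sum_{i\in J}\{\rho_\tau(z^Tw_i)-\mathbb E\rho_\tau(z^Tw_i)\}.$$

**Lemma A.1.** *With probability at least $1-1/n$, we have $\max_j\sum_ix_{ij}^2\le5n$, and*
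$$|G_J(z)-G_J(z')|\le\varepsilon\|z-z'\|$$
*for both sets $J$ and all $z,z'$ whose middle components are supported on a common set of size $M$.*

*Proof.* Fix $J$ and the support, and whiten the covariates, so that $w_i\in\mathbb R^{M+2}$. Let $\psi(v)=\tau-1\{v<0\}$. By integrating along the segment from $z'$ to $z$, it suffices to show that
$$\sup_z\Big|\sum_{i\in J}\{\psi(z^Tw_i)w_i-\mathbb E\psi(z^Tw_i)w_i\}\Big|_2\le n\varepsilon.$$
For this it suffices to bound by $n\varepsilon/2$ the inner product with each $v$ in a $1/2$-net of the unit sphere. Such a net exists with at most $5^{M+2}$ points.

For fixed $z$ and $v$ the sum has variance at most $n$, so it exceeds $n\varepsilon/4$ in absolute value with probability at most $1/2$. By symmetrization for probabilities (van der Vaart and Wellner, 1996, lemma 2.3.7), the failure probability for $v$ is at most
$$4\Pr\Big(\sup_z\Big|\sum_{i\in J}\epsilon_i\psi(z^Tw_i)v^Tw_i\Big|>n\varepsilon/8\Big),$$
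where the $\epsilon_i$ are independent random signs.

Since $\Pr(\chi^2_n>5n)\le e^{-n}$, we have $\sum_i(v^Tw_i)^2\le6n$ outside an event of probability $e^{-n}$. Given the $w_i$, Sauer's lemma leaves at most $(n+1)^{M+2}$ distinct vectors $(\psi(z^Tw_i))_i$. Hoeffding's inequality therefore bounds the last display by $8(n+1)^{M+2}e^{-n\varepsilon^2/768}+4e^{-n}$.

Now take a union bound over the net, the two sets $J$ and at most $p^M$ supports, and add $pe^{-n}$ for the column norms. Since $n\ge n\varepsilon^2=C_0^2M\log(pn)$, the total is at most $1/n$ for large $C_0$. □

We work on this event from now on.

### A.3 Proof of lemma 3.1

(i) Let $a$ attain $\ell(b)$. Put $\gamma=\alpha-a$ and $d=\|b-b'\|$, and consider any intercept $a'=\alpha-\gamma'$. By subadditivity of $\rho_\tau$, passing from $(a,b)$ to $(a',b')$ raises the loss of an outlier by at most $\rho_\tau(\gamma'-\gamma+x_i^T(b-b'))$. Applying lemma A.1 to both groups gives
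$$\ell(b')-\ell(b)\le(1-\eta)\{H(\gamma',R(b'))-H(\gamma,R(b))\}+\eta H(\gamma'-\gamma,d)+2\varepsilon|\gamma'-\gamma|+2\varepsilon d .$$

Use (2) to write $H(\gamma',R(b'))$ and $H(\gamma'-\gamma,d)$ as maxima over $u$ and $q$. Also write $2\varepsilon|\gamma'-\gamma|=\max_{|\omega|\le2\varepsilon}\omega(\gamma'-\gamma)$. The expression being maximized is affine in $\gamma'$. It is continuous and concave in $(u,q,\omega)$, which ranges over a compact convex set. By the minimax theorem (Sion, 1958), the infimum over $\gamma'$ and the maximum can be exchanged.

The infimum is finite only if the coefficient of $\gamma'$ vanishes, that is, if $(1-\eta)u+\eta q=\tau+\omega$. We may then evaluate at $\gamma'=\gamma$. Using $H(\gamma,R(b))\ge(\tau-u)\gamma+g(u)R(b)$, we get for some such triple
$$\ell(b')-\ell(b)\le(1-\eta)g(u)\{R(b')-R(b)\}+(\eta g(q)+2\varepsilon)d .$$
Here $u$ is within $4\varepsilon$ of $(\tau-\eta q)/(1-\eta)$. Both numbers lie in a fixed compact subinterval of $(0,1)$, on which $g$ is positive and Lipschitz. Hence $\kappa=(1-\eta)g(u)$ lies in $[\kappa_0,1]$, and $(\eta g(q)+2\varepsilon)/\kappa\le\Lambda+C_1\varepsilon$.

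(ii) Put $\gamma^\circ=-R(\theta)\Phi^{-1}(u)$ and $d=\|b-\theta\|$, and let $\gamma$ be as above. The outliers have residuals $\gamma-\gamma^\circ+x_i^T(\theta-b)$. Since $\ell(\theta)\le L(\alpha-\gamma^\circ,\theta)$, lemma A.1 gives
$$\ell(b)-\ell(\theta)\ge(1-\eta)\{H(\gamma,R(b))-H(\gamma^\circ,R(\theta))\}+\eta H(\gamma-\gamma^\circ,d)-2\varepsilon|\gamma-\gamma^\circ|-2\varepsilon d .$$

Comparison with $q=1/2$ in definition 2.1 shows that $g(q)\ge g(u)\ge\kappa_0$. Also $C_1\varepsilon<\Lambda\le\eta/\kappa_0$. So for large $C_1$, both $q$ and $q'=q-2\varepsilon\operatorname{sign}(\gamma-\gamma^\circ)/\eta$ lie in a fixed compact subinterval of $(0,1)$.

Apply (2) at $u$ to the two clean terms, with equality for $H(\gamma^\circ,R(\theta))$, and at $q'$ to the outlier term. All terms in $\gamma-\gamma^\circ$ cancel, leaving
$$\ell(b)-\ell(\theta)\ge\kappa\{R(b)-R(\theta)\}+(\eta g(q')-2\varepsilon)d .$$
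Finally, $\eta g(q')-2\varepsilon\ge\kappa\Lambda-C\varepsilon\ge\kappa\Lambda_-$ for large $C_1$. □

### A.4 Proof of lemma 3.2

(i) Write $d=\|b-b_U\|$ and $R=R(b)$, and assume $v=d-\Lambda_+R>0$. Move a distance $v$ from $b$ toward $b_U$, reaching $b'$. Then $R(b')^2=R^2-2vd+v^2$, so
$$R(b')-R+\Lambda_+v\le\frac{-2vd+v^2}{2R}+\Lambda_+v=-\frac{v^2}{2R}.$$
Apply lemma 3.1(i). The last two claims follow by taking $b=\hat b_U$.

(ii) Lemma 3.1(i) gives $\ell_S-\ell(\beta)\le R_S-\sigma+\Lambda_+\Delta_S$, and $R_S-\sigma\le\Delta_S^2/R_S$. The same lemma and (3) give $\ell(\beta)-\ell_U\le\sigma(1-\sqrt{1-\Lambda_+^2})\le\Lambda_+^2\sigma$. Add the two bounds.

(iii) Convexity of $R$ on the vectors supported on $U$ gives
$$R(b)\ge R(\theta)-\|\theta-b_U\|\,\|b-\theta\|/R(\theta).$$
Apply lemma 3.1(ii). □

### A.5 Proof of theorem 3.1

**Lemma A.2.** *Suppose that $m_0,\dots,m_{N-1}>0$ and, for every $k<N$,*
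$$\sum_{l=k}^{N-1}m_l^2\le A_1\sum_j\beta_j^2\,1\{|\beta_j|\le A_2m_k\}.$$
*Then $N\le4A_1A_2^2s$.*

*Proof.* For $i\in\mathbb Z$, let $N_i$ count the indices $k$ with $2^{i-1}<m_k^2\le2^i$. The hypothesis at the first such index gives
$$N_i\le A_12^{1-i}\sum_j\beta_j^2\,1\{\beta_j^2\le A_2^22^i\}.$$
When we sum over $i$, each $j\in S^*$ contributes at most $4A_1A_2^2$. □

We also need two facts about projections. Let $T=S^*\setminus S$ and $w=\Sigma(\beta-b_S)$. Then $w$ vanishes on $S$. Also $|w_j|\le m_S$ for every $j$, because adding $w_je_j$ to $b_S$ lowers $R^2$ by $w_j^2$. Since $\Delta_S^2=w^T\beta_T\le m_S|\beta_T|_1$ and $\Delta_S^2\ge\phi_-|\beta_T|_2^2$, we get
$$\Delta_S^2\le s\,m_S^2/\phi_- .\tag{4}$$

The entries with $|\beta_j|>2m_S/\phi_-$ contribute at most $\phi_-|\beta_T|_2^2/2\le\Delta_S^2/2$ to $w^T\beta_T$. The remaining entries form a vector $v$ that contributes at most $\Delta_S\|v\|$. So $\Delta_S\le2\|v\|$, and
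$$\Delta_S^2\le4\phi_+\sum_j\beta_j^2\,1\{|\beta_j|\le2m_S/\phi_-\}.\tag{5}$$

Now abbreviate the subscript $S_k$ by $k$. Let $N$ be the first $k<K$ with $\varrho(S_k)\le\lambda$, or $N=K$ if there is none. Fix $k<N$, and let $U=S_k\cup\{j\}$, where $j$ attains $m_k$. For $b=\hat b_{S_k}$,
$$\frac{\|b-b_U\|^2}{R(b)^2}=1-\frac{R_U^2}{R(b)^2}\ge\varrho(S_k)^2 .$$
Since $\varrho(S_k)-\Lambda_+\ge\delta\varrho(S_k)/2$, lemma 3.2(i) gives
$$\ell_k-\ell_{k+1}\ge\frac{\kappa_0\delta^2m_k^2}{8R_k}.$$

We have $\Delta_k\ge m_k\ge\Lambda_+R_k$, and $R_k$ is nonincreasing in $k$. So lemma 3.2(ii) yields
$$\sum_{l=k}^{N-1}m_l^2\le\frac{8R_k}{\kappa_0\delta^2}(\ell_k-\ell_N)\le\frac{24\Delta_k^2}{\kappa_0\delta^2}.$$
By (5) and lemma A.2, $N\le1536\,\phi_+s/(\kappa_0\phi_-^2\delta^2)<K$. This proves the first claim.

By (4), $R_N^2-\sigma^2\le s\lambda^2R_N^2/\phi_-$. Hence $R_K^2\le R_N^2\le\sigma^2/(1-s\lambda^2/\phi_-)$, and lemma 3.2(i) gives the error bound. □

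### A.6 Proof of theorem 3.2

(i) Apply lemma 3.2(iii) with $\theta=b_S$ and $U=S\cup\{j\}$. Since $\|\theta-b_U\|\le m_S$, the unique minimizer of $\ell$ on $U$ is $b_S$.

(ii) Let $D=\{j_1,\dots,j_K\}$ be the decoys. For a small $\zeta\in(0,1/2]$, use the contamination at
$$\theta=b_S+\sum_{l=1}^K\zeta^le_{j_l}.$$
For any $j$ and $U=S\cup D\cup\{j\}$, we have $b_U=b_{S\cup\{j\}}$ and $R(\theta)\ge R_S$. Hence $\|\theta-b_U\|/R(\theta)\le\varrho(S)+2\zeta/R_S$.

Put $\mu_0=\kappa_0(\Lambda_--\varrho(S))/2$. For small $\zeta$, lemmas 3.2(iii) and 3.1(i) give
$$\mu_0\|b-\theta\|\le\ell(b)-\ell(\theta)\le2\|b-\theta\|$$
for every $b$ supported on such a set $U$.

Suppose the current set is $S\cup\{j_1,\dots,j_{l-1}\}$. Adding $j_l$ gives a loss of at most $\ell(\theta)+4\zeta^{l+1}$, by truncating $\theta$. Any other addition omits $j_l$, and so gives a loss of at least $\ell(\theta)+\mu_0\zeta^l$. If $\zeta<\mu_0/4$, the algorithm must add $j_l$. □

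### A.7 Proof of theorem 3.3

Let $S\subsetneq S^*$, $j\notin S^*$ and $b=\hat b_{S\cup\{j\}}$. We show that some relevant covariate is strictly better than $j$. Let $i\in S^*\setminus S$ maximize $|\beta_i|$, and put
$$m=|\beta_i|,\qquad\lambda=\Lambda_+,\qquad v=\frac m{2-\lambda^2},\qquad b'=\beta_S+v\operatorname{sign}(\beta_i)e_i .$$
With $d=\|b-\beta_S\|$, we have $R(b)^2=R_S^2+d^2$ and $\|b-b'\|^2=v^2+d^2$. Since $v\le R_S$, inequality (3) gives
$$R(b)-\lambda\|b-b'\|\ge\sqrt{(1-\lambda^2)(R_S^2-v^2)}.$$
Also $R(b')^2=R_S^2-2mv+v^2$, so
$$(1-\lambda^2)(R_S^2-v^2)-R(b')^2=\frac{m^2}{2-\lambda^2}-\lambda^2R_S^2 .$$
This is positive, because (1) gives $m^2/R_S^2\ge r_*(2-r_*)>\lambda^2(2-\lambda^2)$. Lemma 3.1(i) now yields $\ell_{S\cup\{i\}}\le\ell(b')<\ell(b)$. Induction on the steps completes the proof. □

### A.8 Proof of theorem 4.1

The positive statements follow from theorem 3.3, and from theorem 3.1 combined with (1).

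For the converses, let $k$ attain $\varrho_*$ and put $A=\{1,\dots,k-1\}$, so that $\varrho(A)=\varrho_*$. We first steer the algorithm to $A$.

**Lemma A.3.** *Fix a finitely supported $\theta$ with $\theta_A=\beta_A$ and $|\theta_j|<|\beta_k|$ for all $j\notin A$. Under the contamination at $\theta$, we have $S_{k-1}=A$ on the good event for all large $n$.*

*Proof.* With $\gamma=\alpha-a$ and $\gamma^\circ$ as in A.3, the expected loss is
$$\bar L(a,b)=(1-\eta)H(\gamma,R(b))+\eta H(\gamma-\gamma^\circ,\|b-\theta\|).$$
Since $H(\gamma,d)\ge(\bar\tau/2)(\gamma^2+d^2)^{1/2}$, lemma A.1 gives $|L-\bar L|\le o(1)\bar L$, uniformly over admissible supports.

Let $S\subsetneq A$, $i\in A\setminus S$ and $j\notin A$, and let $(a,b)$ minimize $\bar L$ on $S\cup\{j\}$. Put $b'=b-b_je_j+\beta_ie_i$. Then
$$R(b')^2-R(b)^2\le\beta_j^2-\beta_i^2\le0,\qquad\|b'-\theta\|^2-\|b-\theta\|^2\le\theta_j^2-\beta_i^2<0 .$$
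So $i$ is strictly better than $j$ for $\bar L$.

All indices $j$ with $\beta_j=\theta_j=0$ give the same minimum, so there are only finitely many distinct comparisons. The minima are continuous in $(|O|/n,\gamma^\circ)$, which stays in a compact subset of $(0,\bar\tau)\times\mathbb R$. The strict inequalities therefore have a uniform margin, and they hold for $L$ when $n$ is large. □

*Converse in (ii).* Take $\theta$ from A.6 with $S=A$ and a small fixed $\zeta<|\beta_k|$. By lemma A.3 the algorithm selects $A$. It then selects $K$ decoys, so $k\notin S_K$.

*Converse in (i).* Put $\lambda=\sqrt{r_*}<\Lambda$ and $m=|\beta_k|$, so that $m^2=\lambda^2(2-\lambda^2)R_A^2$. Let $v=m/(2-\lambda^2)<m$, and use the contamination at $\theta=\beta_A+ve_{s+1}$. By lemma A.3, $S_{k-1}=A$.

Consider the convex function
$$f(w)=\sqrt{R_A^2-2mw+w^2}+\lambda\sqrt{v^2+w^2}.$$
We have $R(\theta)^2=2R_A^2/(2-\lambda^2)$. At $w=v$ the two square roots equal $(1-\lambda^2)R(\theta)$ and $\lambda R(\theta)$. Since $m-v=(1-\lambda^2)v$, it follows that $f(v)=R(\theta)$ and $f'(v)=0$. Thus $f\ge R(\theta)$ everywhere.

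If $b$ is supported on $A\cup\{j\}$ with $j\notin A\cup\{s+1\}$, then for large $n$
$$R(b)+\Lambda_-\|b-\theta\|\ge f(|b_j|)+(\Lambda_--\lambda)v>R(\theta).$$
By lemma 3.1(ii), $\ell(b)>\ell(\theta)\ge\ell_{A\cup\{s+1\}}$. So step $k\le s$ selects the irrelevant covariate $s+1$. □

### A.9 Proof of theorem 4.2

*Upper bound in (i).* Choose $\delta\in(0,1]$ with $s(1+\delta)^2\Lambda^2<1$. By A.5, there are fixed numbers $K_0$ and $C'$ such that $R_{S_{K_0}}\le C'\sigma$ for every $\beta$ and every contamination. By lemma 3.2(ii), later admissible sets lower the loss by at most $3C'\sigma$ in total. So algorithm 2 stops within the fixed number $K=K_0+\lceil3C'\sigma/t\rceil+1$ of steps. We define the good event with this $K$.

Let $S$ be the final set and $b=\hat b_S$. Let $U=S\cup\{j\}$, where $j$ attains $m_S$. The stopping rule and lemma 3.2(i) give
$$\|b-b_S\|^2+m_S^2=\|b-b_U\|^2\le\lambda_t^2R(b)^2,\qquad\lambda_t=\Lambda_++\sqrt{2t/(\kappa_0\sigma)} .$$
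By (4),
$$\|b-\beta\|^2\le\|b-b_S\|^2+s\,m_S^2\le s\lambda_t^2(\|b-\beta\|^2+\sigma^2).$$
Solve for $\|b-\beta\|$, and let $n\to\infty$ and then $t\to0$.

*Lower bound in (i), and (ii).* Let $\beta$ have $s$ equal entries and $\|\beta\|=v\sigma$. Then $\varrho(\emptyset)^2=v^2/\{s(1+v^2)\}$. If this is below $\Lambda_-^2$, theorem 3.2(i) makes algorithm 2 return $0$, with error $v\sigma$. When $s\Lambda^2<1$, this eventually applies to each $v<\sqrt{s\Lambda^2/(1-s\Lambda^2)}$. When $s\Lambda^2>1$, it eventually applies to all $v$ at once.

*(iii).* The upper bound is lemma 3.2(i) with $U=S^*$. For the lower bound, take $\theta=\beta+v\sigma e_1$ with $1\in S^*$ and $v/\sqrt{1+v^2}<\Lambda$. Under the contamination at $\theta$, lemma 3.2(iii) gives $\hat b_{S^*}=\theta$ for large $n$. □

### A.10 Proof of theorem 5.1

Let $\ell^h(b)=\min_aL^h(a,b)$ and $R^h(b)=(R(b)^2+h^2)^{1/2}$. Averaging over the intercept shift $hZ$ preserves both the subadditivity bound and the Lipschitz bound used in A.3. It also turns $H(\gamma,R(b))$ into $H(\gamma,R^h(b))$. So lemmas 3.1(i) and 3.2(ii) hold for $\ell^h$, with $\sigma^2+h^2$ in place of $\sigma^2$.

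*Step 1: the bandwidth follows $R_k$.* At the ordinary fit on $S_k$, let $R=R(\hat b_{S_k})$, so that $R_k\le R\le CR_k$ by lemma 3.2(i). The clean residuals are $\gamma+v_i$, where $v_i=x_i^T(\beta-\hat b_{S_k})+\sigma\xi_i$. Lemma A.1 gives $n^{-1}\sum_{i\notin O}|v_i|\le3R$.

By optimality of the intercept, at least $\bar\tau n$ residuals are nonpositive and at least $\bar\tau n$ are nonnegative. So at least $(\bar\tau-\eta_0)n$ clean observations have $|v_i|\ge|\gamma|$, and therefore $|\gamma|\le CR$. Since $\eta_0<1/2$, Markov's inequality gives $\hat\sigma_k\le CR$.

For the lower bound, assume $R>0$ and use the identity
$$(d-|v|)_+=\rho_\tau(v+d)+\rho_\tau(v-d)-2\rho_\tau(v).$$
Together with lemma A.1, it shows that at most $(2d/R+4\varepsilon)n$ clean residuals lie in $[-d/2,d/2]$. For $d=cR$ this number is less than $(1/2-\eta_0)n$, so $\hat\sigma_k\ge d/2$.

The algorithm therefore stops early only if $R_k=0$, in which case it returns $\beta$. Otherwise $h_k\le2\nu\hat\sigma_k$, and $h_k=\nu\hat\sigma_l$ for some $l\le k$. Hence
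$$c\nu R_k\le h_k\le C\nu R_k.\tag{6}$$

Choose $\delta\in(0,1/4]$ with $(1+4\delta)^2\bar\Lambda<1$. Then choose $\nu_0$ so that (6) implies $(R_k^2+h_k^2)^{1/2}\le(1+4\delta)R_k$. Let $N$ be the first $k<K$ with $\Delta_k\le(1+4\delta)^2\Lambda_+R_k$, or $N=K$ if there is none.

*Step 2: an analog of (5).* Fix $k<N$ and $h=h_k$. Let $(\tilde a,\tilde b)$ minimize $L^h$ on $S_k$, and let $\Gamma$ be the largest absolute partial derivative of $L^h$ there. Put $\tilde m_k=\Gamma R_k$ and $A_2=8/(\kappa_0\delta\phi_-)$.

Split $\beta_{S^*\setminus S_k}=v+w$, where $v$ holds the entries of size at most $A_2\tilde m_k$, and put $b^\circ=\beta-v$. The derivatives in the intercept and in the coordinates of $S_k$ vanish. By convexity, the directional derivative of $\ell^h$ at $\tilde b$ along $b^\circ-\tilde b$ is therefore at least
$$-\Gamma|w|_1\ge-\frac{|w|_2^2}{A_2R_k}\ge-\frac{\kappa_0\delta\Delta_k^2}{8R_k}.\tag{7}$$

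Suppose that $\|v\|\le\delta\Delta_k$, and put $d=\|\tilde b-\beta\|\ge\Delta_k$. Since $k<N$,
$$\frac d{R^h(\tilde b)}\ge\frac{\Delta_k}{(1+4\delta)R_k}>(1+4\delta)\Lambda_+ .$$
Lemma 3.1(i), applied to steps tending to zero, bounds the same derivative above by
$$-\kappa_0d\left\{\frac{(1-\delta)d}{R^h(\tilde b)}-(1+\delta)\Lambda_+\right\}\le-\frac{\kappa_0\delta d^2}{2R^h(\tilde b)}\le-\frac{\kappa_0\delta\Delta_k^2}{4R_k}.$$
This contradicts (7). Hence $\tilde m_k>0$ and
$$\Delta_k^2\le\delta^{-2}\phi_+\sum_j\beta_j^2\,1\{|\beta_j|\le A_2\tilde m_k\}.\tag{8}$$

*Step 3: counting.* The smoothed check loss has second derivative at most $1/(2h)$. By lemma A.1, the second derivative of $L^h$ along any coordinate is then at most $5/(2h)$. So step $k$ lowers the minimum of $L^{h_k}$ by at least $\Gamma^2h_k/5\ge c\nu\tilde m_k^2/R_k$.

Split $k,\dots,N-1$ into runs of constant bandwidth, starting at $k=k_0<k_1<\cdots$. By the smoothed form of lemma 3.2(ii), the total gain in run $i$ is at most $3\Delta_{k_i}^2/R_{k_i}$. Therefore
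$$\sum_{l=k}^{N-1}\tilde m_l^2\le\frac C\nu\sum_i\Delta_{k_i}^2 .$$

The bandwidth at least halves between runs, so (6) gives $R_{k_i}\le C2^{-i}R_k$. If $\Delta_k\ge\sigma$, the last sum is at most $CR_k^2\le2C\Delta_k^2$. If $\Delta_k<\sigma$, then $\sigma\le R_{k_i}\le C2^{-i}\sigma$ bounds the number of runs, and the sum is again at most $C\Delta_k^2$. By (8) and lemma A.2, $N\le Cs/\nu$, which is less than $K$ when the constant in the theorem is large enough.

At step $N$, and by monotonicity at every later step, $R_k\le C\sigma$ and $\Delta_k\le C\Lambda_+\sigma$. Lemma 3.2(i) then gives $\|\hat b-\beta\|\le C\Lambda_+\sigma\le C\sigma(\eta+\varepsilon)$. □
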